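\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\vol}{\mathrm{vol}_d}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Optimal Convex Regularization for a Nonconvex Data Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leong, O'Reilly, Soh and Chandrasekaran proved that the maximum-likelihood homogeneous regularizer for a sufficiently regular distribution $P$ on $\R^d$ is given by an explicit star body $L_P$. Their theorem identifies the optimal \emph{convex} regularizer only when $L_P$ happens to be convex. We extend this identification to the nonconvex case, with sharp error bounds. The unit ball $K_P$ of the optimal convex regularizer is a near-best convex approximation of $L_P$ in every $L^p$ sense at once. The approximation factor has exact order $\min\{d,\max\{p,p/(p-1)\}\}$, so it is bounded independently of the dimension for $1<p<\infty$. For $p=1$ we obtain a linear bound with explicit constants for arbitrary, possibly singular, sources. For $p=\infty$ we find the best constant: for regularizers of degree one, if $C$ is convex and $\lambda^{-1}C\subseteq L_P\subseteq C$, then $\gamma C\subseteq K_P\subseteq C$, where $(1-\gamma)(1+\gamma/d)^d=1-\lambda^{-(d+1)}$. The proofs localize the problem to the faces of $K_P$, on which the conditional cone measures satisfy a Brunn-Minkowski inequality.
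\end{abstract}

\noindent{\small\textbf{2020 AMS Mathematics Subject Classification:} 52A40, 49Q10, 62G07}

\section{Introduction}

A regularizer has two jobs in an inverse problem. It should describe the signals that one expects to see, and it should lead to an optimization problem that one can solve. The second job is the reason that convex regularizers are used even for data whose geometry is not convex.

Leong, O'Reilly, Soh and Chandrasekaran \cite{LOSC} gave the first job a precise meaning. They attach a star body $L_P$ to a distribution $P$, and their main theorem states that its gauge is the best homogeneous regularizer for $P$. When $L_P$ is convex, both jobs are done. An arbitrarily small perturbation of $P$ can destroy this convexity, however, and the theorem is then silent about convex regularizers. The best convex regularizer still exists, but it solves an infinite-dimensional program, and closed forms are known only in special cases.

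This leaves several questions, the first of which is raised in the conclusion of \cite{LOSC}. Which convex regularizer best approximates a nonconvex optimum? If $L_P$ is close to a convex body, must the optimal convex regularizer be close to that body? How much does the dimension amplify the error? We give sharp quantitative answers.

\subsection{The Selection Criterion}

Fix $d\ge2$ and a degree of homogeneity $\alpha\ge1$, and put $q:=d+\alpha$. By a \emph{source} we mean a distribution $P$ on $\R^d$ with $\E_P\|x\|_{\ell_2}^\alpha<\infty$ that is not supported in a closed halfspace bounded by a hyperplane through the origin. The criterion of \cite{LOSC} is maximum likelihood over the densities proportional to $\exp(-\|x\|_K^\alpha)$, where $\|\cdot\|_K$ is the gauge of $K$. Up to dilation, it amounts to minimizing $\E_P\|x\|_K^\alpha$ subject to $\vol(K)=1$. We fix the dilation by minimizing
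\begin{equation}\label{eq:Phi}
\Phi_P(K):=\frac1\alpha\,\E_P\|x\|_K^\alpha+\vol(K).
\end{equation}
The minimum of $\Phi_P(tK)$ over $t>0$ is an increasing function of $\vol(K)^{\alpha/d}\,\E_P\|x\|_K^\alpha$. Hence the minimizers of $\Phi_P$ are the unit-volume optima, rescaled so that $\E_P\|x\|_K^\alpha=d\,\vol(K)$.

In this normalization, Theorems 3 and 4 of \cite{LOSC} read as follows. If $P$ has a density $\varphi$ and
\begin{equation}\label{eq:rho}
\rho_P(u):=\Big(\int_0^\infty t^{q-1}\varphi(tu)\dd t\Big)^{1/q}
\end{equation}
is positive and continuous on the unit sphere, then the star body $L_P$ with radial function $\rho_P$ is the unique minimizer of $\Phi_P$ over star bodies. Our subject is the minimizer $K_P$ of $\Phi_P$ over \emph{convex} bodies. For a convex body $C$, the theorem just quoted gives the implication
\begin{equation}\label{eq:old}
\rho_P=\rho_C\quad\Longrightarrow\quad K_P=C.
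\end{equation}

\subsection{Contributions}

We replace \eqref{eq:old} by inequalities that bound the distance from $K_P$ to any convex body $C$ in terms of the distance from the source to $C$. They are stated in Section \ref{sec:main}.

Theorem \ref{thm:Lp} is a linear bound in $L^p$ for every $1\le p\le\infty$. Its constant is optimal up to an absolute factor for all $p$, $d$ and $\alpha$. It needs neither positivity nor continuity of $\rho_P$. Theorem \ref{thm:vol} bounds the volume of $K_P\triangle C$ for every source, with explicit constants, and shows that $K_P$ fits the source in total variation to within a factor $2d$ of the best convex body. Theorem \ref{thm:radial} gives the exact constant in a two-sided inclusion between $K_P$ and $C$, and in particular between $K_P$ and the convex hull of $L_P$.

Section \ref{sec:local} reduces the problem to a single face of $K_P$. Section \ref{sec:bounds} proves the bounds, and Section \ref{sec:sharp} constructs the sources that show they are sharp.

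\subsection{Related Work}

\subsubsection{Optimal Star Body Regularizers}

The formula of \cite{LOSC} has been carried over to critic-based losses \cite{LOS24}. A distributionally robust version of the problem is studied in \cite{LOS25}, and anisotropic dilations in \cite{NL}. The paper \cite{LOS25} also derives a finite convex program for optimal convex regularizers in the plane.

\subsubsection{Optimal Convex Regularizers}

After passing to polars, $K_P$ is a version of the Petty body from the theory of geominimal surface area \cite{Petty,Lutwak}. Its existence, uniqueness and continuity for general measures are due to Luo, Ye and Zhu \cite{LYZ}, and we use their results. The closest earlier work is that of Metya, Leong and Soh \cite{MLS}. They give Karush-Kuhn-Tucker conditions for $K_P$, a quadratic growth bound and convergent gradient flows. They also compute $K_P$ when $L_P$ is an $\ell_s$-ball with $s<1$, and for certain atomic sources. To our knowledge, no sharp comparison of $K_P$ with $L_P$ for general sources was available. The case $p=2$ of Theorem \ref{thm:Lp} is the analogue of the contraction property of a Hilbert space projection and is to be expected. The content of the theorem lies in the other exponents.

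\subsubsection{Shape Constraints and Localization}

The map $P\mapsto K_P$ is a homogeneous relative of log-concave projection \cite{DSS}, for which H\"older continuity from the Wasserstein to the Hellinger distance is known \cite{BS}. Our method borrows several ideas. That optimality under a convexity constraint means domination in convex order on each flat piece goes back to Rochet and Chon\'e \cite{RC}. Disintegration along the faces of a convex function was studied by Caravenna and Daneri \cite{CD}. Reducing an inequality to concave measures on convex pieces is the localization method \cite{LS,Klartag}. Lemma \ref{lem:localBM} is a real counterpart of Dinew's inequality for mixed Monge-Amp\`ere measures \cite{Dinew}, and it is likewise proved by approximating the measures.

\section{Preliminaries}

We refer to \cite{Schneider} for convex geometry. Let $\Ccal^d$ be the class of convex bodies, by which we mean compact convex sets with the origin in their interior. For $K\in\Ccal^d$ we write $\|x\|_K=\inf\{t>0:x\in tK\}$, $\rho_K=1/\|\cdot\|_K$ and $h_K(v)=\max_{x\in K}\langle x,v\rangle$. The \emph{cone measure} $\sigma_K$ on $\partial K$ is the image of $\frac1d\rho_K^d\dd u$ under $u\mapsto\rho_K(u)u$. It satisfies $\vol(M)=\int\|x\|_M^{-d}\dd\sigma_K$ for every $M\in\Ccal^d$.

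\subsection{Surface Area Measures}

Let $M$ be a compact convex set with interior points. The surface area measure $S_M(\omega)$ is the $\Hcal^{d-1}$-measure of the set of boundary points with an outer unit normal in $\omega\subseteq\Sph$. It is weakly continuous in $M$. By Minkowski's theorem, a finite measure with barycenter zero that is not concentrated on a great subsphere equals $S_M$ for some $M$, which is unique up to translation. Moreover, if $S_{M_j}\to S_M$ weakly, then suitable translates of $M_j$ converge to $M$ \cite[Chapters 4 and 8]{Schneider}.

For $K\in\Ccal^d$, almost every $x\in\partial K$ has a unique outer unit normal $n(x)$, and $\mathrm{d}\sigma_K=\frac1dh_K(n(x))\dd\Hcal^{d-1}$.

\subsection{Brunn-Minkowski Measures}

We call a probability measure $\sigma$ on a compact convex set $F\subset\R^d$ a \emph{Brunn-Minkowski measure} if
\begin{equation}\label{eq:BM}
\sigma\big((1-s)A+sB\big)^{\frac1{d-1}}\ge(1-s)\,\sigma(A)^{\frac1{d-1}}+s\,\sigma(B)^{\frac1{d-1}}
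\end{equation}
for all $s\in[0,1]$ and all nonempty compact convex $A,B\subseteq F$. We will use a classical moment bound \cite{BMP}: if $X\ge0$ and $t\mapsto\Prob(X\ge t)$ is log-concave on $[0,\infty)$, then
\begin{equation}\label{eq:moment}
\E X^k\le\Gamma(k+1)\,(\E X)^k\qquad\text{for all real }k\ge1.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\sigma$ be a Brunn-Minkowski measure on $F$.
\begin{enumerate}
\item[(a)] Every hyperplane that does not contain $F$ is $\sigma$-null.
\item[(b)] If $g:\R^d\to\R$ is convex, then $b\mapsto\sigma(g\le b)^{1/(d-1)}$ is concave on $[\min_Fg,\infty)$.
\item[(c)] Let $A\subseteq F$ be compact and convex with $\sigma(A)>0$, and let $\ell$ be affine and nonnegative on $A$. Let $X=\ell(x)$, with $x$ drawn from $\sigma$ conditioned on $A$. Then \eqref{eq:moment} holds, and $\max_A\ell\le d\,\E X$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $H$ be a hyperplane meeting $F$ and let $y\in F\setminus H$. The sets $(1-s)(F\cap H)+sy$, $0\le s\le1/2$, are disjoint, and each has measure at least $2^{1-d}\sigma(H)$. So $\sigma(H)=0$. Applying \eqref{eq:BM} to level sets gives (b), and also the log-concavity of $\Prob(X\ge t)$ in (c). Applying it to $A$ and a maximizer of $\ell$ on $A$ gives $\Prob(X\ge s\max_A\ell)\ge(1-s)^{d-1}$. Now integrate over $s\in[0,1]$.
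\end{proof}

\subsection{Notation}

The letter $c$ denotes positive absolute constants, which may change from line to line. We write $t_\pm=\max\{\pm t,0\}$, and use the same notation for the Jordan decomposition of a signed measure. For $p\in[1,\infty]$ we set
\[
p':=\frac{p}{p-1},\qquad \Lambda(d,p):=\min\{d,\max\{p,p'\}\}.
\]
For $C\in\Ccal^d$, the symbol $\|\cdot\|_{p,C}$ denotes the $L^p$ norm on $\Sph$ with respect to $\rho_C^d\dd u/(d\,\vol(C))$. This is the law of the direction of a uniform point of $C$.

\section{Minimizers over Convex Bodies}\label{sec:main}

This section contains the statements. Section \ref{sec:measure} extends the statistic $\rho_P$ to all sources, Section \ref{sec:opt} gives the integral bounds, and Section \ref{sec:hull} gives the pointwise bound. Two examples follow in Section \ref{sec:ex}.

\subsection{The Spherical Measure of a Source}\label{sec:measure}

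For a source $P$, define a finite measure on $\Sph$ by
\[
\mu_P(\omega):=\E_P\big[\|x\|_{\ell_2}^\alpha\,\one\{x\ne0,\ x/\|x\|_{\ell_2}\in\omega\}\big].
\]
Then $\E_P\|x\|_K^\alpha=\int\rho_K^{-\alpha}\dd\mu_P$. Whenever $\mu_P$ is absolutely continuous we write $\mathrm{d}\mu_P=\rho_P^q\dd u$, in agreement with \eqref{eq:rho}.

Every finite measure $\mu$ that is not concentrated on a closed hemisphere comes from a source: normalize it and place it on the sphere of radius $\mu(\Sph)^{1/\alpha}$. If $\mathrm{d}\mu=\rho^q\dd u$ with $\rho$ bounded above and away from zero, one can instead take the uniform distribution on a suitable dilate of the star-shaped set with radial function $\rho$.

\begin{proposition}[Theorems 3.1 and 3.2 in \cite{LYZ}]\label{prop:LYZ}
For every source $P$, the functional $\Phi_P$ has a unique minimizer $K_P$ in $\Ccal^d$. If $P_j$ and $P$ are sources and $\mu_{P_j}\to\mu_P$ weakly, then $K_{P_j}\to K_P$ in the Hausdorff metric.
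\end{proposition}

In \cite{LYZ} this is stated for the polar of $K_P$ under a volume constraint. The rescaling described after \eqref{eq:Phi} gives the form above.

\subsection{Optimal Convex Regularizers}\label{sec:opt}

The following is our main result.

\begin{theorem}\label{thm:Lp}
There is an absolute constant $c$ with the following property. For every source $P$ with $\mu_P$ absolutely continuous, every $C\in\Ccal^d$ and every $p\in[1,\infty]$,
\begin{equation}\label{eq:Lp}
\Big\|\frac{\rho_{K_P}^q}{\rho_C^q}-1\Big\|_{p,C}\le c\,\Lambda(d,p)\,\Big\|\frac{\rho_P^q}{\rho_C^q}-1\Big\|_{p,C}.
\end{equation}
For every $d$, $p$ and $\alpha$, the statement becomes false if $c$ is replaced by $1/50$.
\end{theorem}

The implication \eqref{eq:old} is the case in which the right side vanishes. By the triangle inequality, \eqref{eq:Lp} also says that no convex body $C$ approximates $\rho_P^q$ better than $K_P$ does by more than a factor $1+c\Lambda(d,p)$, even though the error is measured in the norm adapted to $C$. The same body $K_P$ works for all $p$.

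For $p=1$ no density is needed. Define
\[
\Delta_\pm(P,C):=\frac1d\int_{\Sph}\rho_C^{-\alpha}\dd\big(\mu_P-\rho_C^q\dd u\big)_\pm,\qquad\Delta:=\Delta_++\Delta_-.
\]
These measure the excess and the deficit of the source relative to $C$. In the absolutely continuous case, $\Delta(P,C)=\vol(C)\,\|\rho_P^q/\rho_C^q-1\|_{1,C}$.

\begin{theorem}\label{thm:vol}
For every source $P$ and every $C\in\Ccal^d$,
\[
\vol(K_P\setminus C)\le d\,\Delta_+(P,C),\qquad\vol(C\setminus K_P)\le(d-1)\,\Delta_+(P,C)+\Delta_-(P,C),
\]
and $\Delta(P,K_P)\le2d\,\Delta(P,C)$.
\end{theorem}

\subsection{How Far is the Optimum from the Convex Hull?}\label{sec:hull}

The usual way to convexify a regularizer is to take the convex hull of its unit ball. The next result determines how far this can be from the optimal choice.

Fix $\lambda>1$, and let $\beta$ be the probability measure $(d-1)r^{d-2}\dd r$ on $[0,1]$. For $\kappa\in[1/\lambda,1]$ put
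\[
W_\kappa(b):=\begin{cases}(\lambda b)^{-q},&0<b<\kappa,\\ b^{-q},&\kappa\le b\le1.\end{cases}
\]
Lemma \ref{lem:gamma} below provides numbers $0<\gamma<1/\lambda<\kappa<1$ such that
\begin{equation}\label{eq:system}
\int_0^1r^j\,\big[W_\kappa(\gamma+(1-\gamma)r)-1\big]\dd\beta(r)=0,\qquad j=0,1.
\end{equation}

\begin{theorem}\label{thm:radial}
Let $C\in\Ccal^d$, and let $P$ be a source with $\mu_P$ absolutely continuous and $\lambda^{-1}\rho_C\le\rho_P\le\rho_C$ almost everywhere. Then
\[
\gamma\,C\subseteq K_P\subseteq C.
\]
No larger constant can replace $\gamma$, even if $\rho_P$ is required to be continuous and $C=\conv(L_P)$. In particular, \eqref{eq:system} determines $\gamma$. For $\alpha=1$, it is the root in $(0,1)$ of
\begin{equation}\label{eq:closed}
(1-\gamma)\Big(1+\frac\gamma d\Big)^d=1-\lambda^{-(d+1)},
\end{equation}
and $\lambda^{-(d+1)/2}\le\gamma\le\sqrt2\,\lambda^{-(d+1)/2}$.
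\end{theorem}

Thus, for $\alpha=1$, a relative nonconvexity of order $1/d$ in $L_P$ can move $K_P$ by a constant factor in some direction. Theorem \ref{thm:Lp} with finite $p$ shows that such directions are rare.

\subsection{Examples}\label{sec:ex}

By a theorem of Ball \cite{Ball}, formula \eqref{eq:rho} defines a convex body whenever $\varphi$ is an even log-concave function with finite positive integral. Perturbations of such functions usually give nonconvex bodies.

\begin{example}[Contamination]
Let $P=(1-\eta)Q+\eta R$, where $0\le\eta<1$, $Q$ has an even log-concave density, and $R$ is any distribution with a finite moment of order $\alpha$. For $C=(1-\eta)^{1/q}L_Q$ we have $\Delta_-=0$, $\Delta_+=\frac\eta d\E_R\|x\|_C^\alpha$ and $\vol(C)=\frac{1-\eta}d\E_Q\|x\|_C^\alpha$. Theorem \ref{thm:vol} gives
\[
\frac{\vol(K_P\triangle C)}{\vol(C)}\le(2d-1)\,\frac{\eta}{1-\eta}\cdot\frac{\E_R\|x\|_{L_Q}^\alpha}{\E_Q\|x\|_{L_Q}^\alpha}.
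\]
Here $R$ may be atomic, in which case $L_P$ is not defined.
\end{example}

\begin{example}[Bounded perturbations]
Let $\alpha=1$, and suppose that the density of $P$ lies between $\varphi/M$ and $\varphi$, where $M>1$ and $\varphi$ is even, integrable and log-concave. Let $C$ be the body defined by \eqref{eq:rho} for $\varphi$. Theorem \ref{thm:radial} applies with $\lambda^{d+1}=M$, so $M^{-1/2}C\subseteq K_P\subseteq C$ in every dimension.
\end{example}

\section{Localization to the Faces of the Optimal Body}\label{sec:local}

We show here that the optimality of $K_P$ splits into one condition on each face, and that almost every face carries a Brunn-Minkowski measure. Section \ref{sec:areas} supplies the geometric input, and Section \ref{sec:disint} carries out the splitting.

\subsection{A Pointwise Inequality for Surface Area Measures}

\begin{lemma}\label{lem:localBM}
Let $A,B$ be compact convex sets with interior points, let $s\in[0,1]$, and put $m(a,b):=\big((1-s)a^{1/(d-1)}+sb^{1/(d-1)}\big)^{d-1}$. Suppose that $S_A\ge a\zeta$ and $S_B\ge b\zeta$ for a finite measure $\zeta$ on $\Sph$ and Borel functions $a,b\ge0$. Then $S_{(1-s)A+sB}\ge m(a,b)\,\zeta$.
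\end{lemma}

\begin{proof}
Partition $\Sph$ into finitely many Borel sets $Q_i$ of diameter at most $1/j$, and pick $v_i\in Q_i$. The measure $\sum_iS_A(Q_i)\delta_{v_i}$ can be given barycenter zero by adding one atom of mass $O(1/j)$. The resulting measures converge weakly to $S_A$. For large $j$ they are therefore the surface area measures of sets $A_j$, and we may translate these so that $A_j\to A$. Construct $B_j\to B$ in the same way, with the same $v_i$.

The face of $(1-s)A_j+sB_j$ with normal $v_i$ is the corresponding combination of the faces of $A_j$ and $B_j$. The Brunn-Minkowski inequality in dimension $d-1$ gives
\[
S_{(1-s)A_j+sB_j}(\{v_i\})\ge m\big(S_A(Q_i),S_B(Q_i)\big)\ge\int_{Q_i}m(a,b)\dd\zeta.
\]
The last step is Jensen's inequality, since $m$ is nondecreasing, concave and homogeneous of degree one. Multiply by $\chi(v_i)$ for a continuous function $\chi\ge0$, sum over $i$, and let $j\to\infty$.
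\end{proof}

\subsection{Disintegration of the Optimality Condition}\label{sec:disint}

Let $\mu_P$ be absolutely continuous and let $K\in\Ccal^d$. We regard $w:=\rho_P^q/\rho_K^q$ as a Borel function on $\partial K$ through radial projection. For every $M\in\Ccal^d$,
\begin{equation}\label{eq:PhiK}
\Phi_P(M)=\int_{\partial K}\Big(\frac d\alpha\,\|x\|_M^\alpha\,w(x)+\|x\|_M^{-d}\Big)\dd\sigma_K(x).
\end{equation}
Disintegrate $\sigma_K$ with respect to the normal map $n$:
\[
\sigma_K=\int_{\Sph}\sigma_v\dd\pi(v),\qquad\pi=\tfrac1d\,h_KS_K.
\]
Here $\sigma_v$ is a probability measure on the face $F_v:=\{x\in K:\langle x,v\rangle=h_K(v)\}$. The density of $\sigma_K$ with respect to $\Hcal^{d-1}$ depends only on $n(x)$, so we also have $\Hcal^{d-1}|_{\partial K}=\int\sigma_v\dd S_K(v)$.

\begin{proposition}\label{prop:local}
Let $K=K_P$. For $\pi$-almost every $v$, the measure $\sigma_v$ is a Brunn-Minkowski measure on $F_v$, the function $w$ is $\sigma_v$-integrable, and
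\begin{equation}\label{eq:order}
\int\phi\,(w-1)\dd\sigma_v\ge0\qquad\text{for every convex }\phi:\R^d\to\R.
\end{equation}
\end{proposition}

\begin{proof}
We first prove \eqref{eq:BM}. For a compact convex $M\subseteq K$ with interior points, let $\omega_M:=\{v\in\Sph:h_M(v)=h_K(v)\}$. If $v\in\omega_M$, the face of $M$ with normal $v$ is $M\cap F_v$. Hence
\[
S_M(\omega)=\int_\omega\sigma_v(M)\dd S_K(v)\qquad\text{for Borel }\omega\subseteq\omega_M.
\]
Let $\mathcal M$ be the countable family of sets $K\cap Q$ that have interior points, where $Q$ is a polytope with rational vertices. Take $A,B\in\mathcal M$ and a rational $s\in[0,1]$. Then $\omega_A\cap\omega_B\subseteq\omega_{(1-s)A+sB}$. Apply Lemma \ref{lem:localBM} with $\zeta$ the restriction of $S_K$ to $\omega_A\cap\omega_B$, $a(v)=\sigma_v(A)$ and $b(v)=\sigma_v(B)$. It shows that $\sigma_v$ satisfies \eqref{eq:BM} for this triple $(A,B,s)$, for almost every $v\in\omega_A\cap\omega_B$.

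Discard these countably many null sets. Given nonempty compact convex $A,B\subseteq F_v$ and $s\in[0,1]$, choose $A_j\supseteq A$ and $B_j\supseteq B$ in $\mathcal M$ converging to $A$ and $B$, and rational $s_j\to s$. Then $v\in\omega_{A_j}\cap\omega_{B_j}$. The measure of a compact set is upper semicontinuous under Hausdorff convergence, so \eqref{eq:BM} passes to the limit.

For \eqref{eq:order}, let $\phi$ be a maximum of finitely many linear functions with rational coefficients, and let $\chi\ge0$ be continuous on $\Sph$. For $t\ge0$ put
\[
R_t(x):=\max_{v\in\Sph}\Big\{\frac{\langle x,v\rangle}{h_K(v)}+t\,\chi(v)\,\phi(x)\Big\}.
\]
This function is sublinear, $R_0=\|\cdot\|_K$, and $R_t=1+O(t)$ uniformly on $\partial K$. For small $t$ it is therefore the gauge of some $K_t\in\Ccal^d$. If $x\in\partial K$ has a unique normal, then $n(x)$ is the only maximizer at $t=0$. The maximizers thus converge to $n(x)$ as $t\downarrow0$, and $(R_t(x)-1)/t\to\chi(n(x))\phi(x)$. By \eqref{eq:PhiK}, dominated convergence and the minimality of $K$,
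\[
0\le\lim_{t\downarrow0}\frac{\Phi_P(K_t)-\Phi_P(K)}{t}=d\int\chi(v)\Big(\int\phi\,(w-1)\dd\sigma_v\Big)\dd\pi(v).
\]
Since $\chi$ is arbitrary, \eqref{eq:order} holds for almost every $v$, simultaneously for this countable family of functions $\phi$. Finally, $F_v$ lies in a hyperplane that misses the origin, so every affine function agrees on $F_v$ with a linear one. Every convex function is therefore a uniform limit on $F_v$ of members of the family.
\end{proof}

\section{Bounds on a Single Face}\label{sec:bounds}

We now prove the inequalities in Theorems \ref{thm:Lp}--\ref{thm:radial}. Section \ref{sec:test} builds the convex functions that we insert in \eqref{eq:order}. Sections \ref{sec:pfLp}--\ref{sec:pfrad} then treat the three theorems in turn.

Unless stated otherwise, $\mu_P$ is absolutely continuous, $K=K_P$ and $C\in\Ccal^d$. On $\partial K$ define
\[
g:=\|\cdot\|_C=\frac{\rho_K}{\rho_C},\qquad z:=g^q-1,\qquad f:=\frac{\rho_P^q}{\rho_C^q}-1,
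\]
so that $w=(1+f)g^{-q}$. Fix a face $F=F_v$ for which Proposition \ref{prop:local} holds, and write $\sigma:=\sigma_v$ and $\tau:=g^{-d}\sigma$. Then \eqref{eq:order} becomes
\begin{equation}\label{eq:face}
\int\phi\,(1-g^{-q})\dd\sigma=\int\phi\,g^{-\alpha}z\dd\tau\le\int\phi\,g^{-\alpha}f\dd\tau\qquad\text{for convex }\phi,
\end{equation}
with equality when $\phi$ is constant. Integrating the measures $\tau$ against $\pi$ gives $g^{-d}\sigma_K$, whose radial projection to $\Sph$ is $\frac1d\rho_C^d\dd u$.

\subsection{Convex Substitutes for Indicator Functions}\label{sec:test}

We would like to test \eqref{eq:face} against the indicator of $\{g>b\}$, but this function is not convex. The next lemma gives two replacements. The second has moments that do not depend on the dimension.

\begin{lemma}\label{lem:test}
Let $B\in\Ccal^d$ and $H:=\sigma(F\setminus B)$.
\begin{enumerate}
\item[(a)] Let $r_B:F\to[0,1]$ be the supremum of the affine functions that are at most $0$ on $B$ and at most $1$ on $F$. Then $\int r_B\dd\sigma\ge H/d$.
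\item[(b)] There is a convex $\psi:\R^d\to[0,\infty)$ that vanishes on $B$, is at most $d$ $\sigma$-almost everywhere, and satisfies
\[
\sigma(\psi\ge1/4)\ge H/16,\qquad\int\psi^k\dd\sigma\le k^kH\quad\text{for all }k\ge1.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $H=0$, then (a) is trivial and we take $\psi=0$. Assume $H>0$. As $B$ is a countable intersection of halfspaces, there are affine functions $\ell_1,\dots,\ell_N$, nonpositive on $B$, such that $O:=F\cap\bigcup_i\{\ell_i>0\}$ has measure as close to $H$ as we wish. After discarding redundant functions, each $\ell_i$ is positive somewhere on $F$, and no two are positive multiples of each other on $F$.

For $t\in[0,\infty)^N$ put $\psi_t:=\max_i(t_i\ell_i)_+$. For each $i$ with $t_i>0$, define the cell $A_i:=\{x\in F:t_i\ell_i(x)=\psi_t(x)\}$. The cells are compact and convex. By Lemma \ref{lem:basic}(a), they partition $F\cap\{\psi_t>0\}$ up to null sets.

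For (a), take $t_i=1/\max_F\ell_i$. Then $\psi_t\le r_B$ on $F$, and each $A_i$ contains a point where $t_i\ell_i=1$. Lemma \ref{lem:basic}(c) gives $\int_{A_i}\psi_t\dd\sigma\ge\sigma(A_i)/d$. Summing over $i$ gives $\int r_B\dd\sigma\ge\sigma(O)/d$, and we let $\sigma(O)\to H$.

For (b), arrange that $\sigma(O)\ge H/2$, and choose $t$ to maximize
\[
\int\big(\psi_t-\tfrac12\psi_t^2\big)\dd\sigma.
\]
By \eqref{eq:BM}, the support of $\sigma$ is all of $F$, so $\sigma(\ell_i>0)>0$ for every $i$. The integral therefore tends to $-\infty$ as $\max_it_i\to\infty$, and a maximizer exists. Let $\psi$ be the corresponding function.

If $t_i=0$, the right derivative with respect to $t_i$ is $\int_{\{\psi=0\}}(\ell_i)_+\dd\sigma$, which must vanish. It follows that $\sigma(\psi>0)=\sigma(O)$. If $t_i>0$, the vanishing of the derivative gives $\int_{A_i}(\psi-\psi^2)\dd\sigma=0$.

Consider a cell of positive measure, and let $X$ be the value of $\psi$ under $\sigma$ conditioned on that cell. By Lemma \ref{lem:basic}(c),
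\[
(\E X)^2\le\E X^2=\E X\le2(\E X)^2,
\]
so $1/2\le\E X\le1$. The same lemma now gives $X\le d$ and $\E X^k\le\Gamma(k+1)\le k^k$. The Paley-Zygmund inequality gives $\Prob(X\ge1/4)\ge\Prob(X\ge\E X/2)\ge1/8$. Summing over the cells completes the proof.
\end{proof}

\subsection{Proof of the Inequality in Theorem \ref{thm:Lp}}\label{sec:pfLp}

We may assume $p<\infty$, since the case $p=\infty$ follows by taking a limit. In this subsection, $\|\cdot\|_p$ is the $L^p$ norm for the probability measure $\tau/\tau(F)$. We bound $z_+$ and $z_-$ by different arguments.

\begin{lemma}\label{lem:plus}
$\|z_+\|_p\le c\min\{d,p'\}\,\|f\|_p$.
\end{lemma}

\begin{proof}
Suppose that $p\ge2$. For every $a>0$, the function $b\mapsto(b^{a+q}-b^a)_+$ is convex and nondecreasing on $[0,\infty)$. Taking $a=\alpha/(p-1)$ shows that $\phi=g^\alpha z_+^{p-1}$ is convex. Then \eqref{eq:face} and H\"older's inequality give $\|z_+\|_p\le\|f\|_p$.

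Now let $1\le p<2$. Put
\[
J(t):=t^p(1+t)^{-d/q},\qquad I:=\int z_+^p\dd\tau=\int J(z_+)\dd\sigma.
\]
The function $J(t)/t^{p-1}$ is increasing, and $J(2t)\le4J(t)$. For $k\in\mathbb Z$ let $g_k:=(1+2^k)^{1/q}$, and let $\psi_k$ be given by Lemma \ref{lem:test}(b) for $B=g_kC$. Thus $\psi_k$ vanishes where $z\le2^k$, and $\psi_k=0$ for all large $k$. For $m\in\mathbb N$ consider the convex function
\[
\phi:=\max_{k\ge-m}\ g_k^\alpha\,2^{k(p-1)}\,\psi_k.
\]

The function $\phi\,(1-g^{-q})$ is nonnegative. It is at least $J(2^k)/4$ on $\{\psi_k\ge1/4\}$, a set of $\sigma$-measure at least $\sigma(z>2^k)/16$. The left side of \eqref{eq:face} is therefore at least
\[
\frac1{64}\sum_{k\ge-m}\big(J(2^k)-J(2^{k-1})\big)\,\sigma(z>2^k).
\]
By telescoping, the limit of this expression as $m\to\infty$ is at least $\frac1{64}\int J(z_+/2)\dd\sigma\ge I/256$.

For the right side, note that $\phi g^{-\alpha}\le\sup_k2^{k(p-1)}\psi_k$. This vanishes where $z\le0$, and is at most $d\,z^{p-1}$ almost everywhere else. So the $L^{p'}(\tau)$ norm of $\phi g^{-\alpha}$ is at most $d\,I^{1/p'}$. If $p>1$, we also have
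\[
\int(\phi g^{-\alpha})^{p'}\dd\tau\le\sum_kJ(2^k)\int\psi_k^{p'}\dd\sigma\le(p')^{p'}\sum_kJ(2^k)\,\sigma(z>2^k)\le\frac{(p')^{p'}I}{1-2^{1-p}}\le(2p')^{p'}I.
\]
The third step uses $J(2^k)\le(2^k/z)^{p-1}J(z)$ for $2^k<z$. The last uses $(1-2^{1-p})^{-1}\le2p'\le2^{p'}$. By \eqref{eq:face} and H\"older's inequality,
\[
I/256\le\min\{d,2p'\}\,I^{1/p'}\Big(\int|f|^p\dd\tau\Big)^{1/p},
\]
which is the claim.
\end{proof}

The negative part satisfies a reverse H\"older inequality.

\begin{lemma}\label{lem:minus}
$\|z_-\|_p\le c\min\{d,p\}\,\|z\|_1$.
\end{lemma}

\begin{proof}
Let $\delta:=\|z\|_1$. Since $z_-\le1$, we may assume $0<\delta<1/100$. Let $T:=\tau(F)$. Then $|1-T|\le\int|g^d-1|\dd\tau\le\delta T$, so $1/2\le T\le9/8$.

Put $\eta:=10\delta/q$. Wherever $|g-1|\ge\eta$, we have $|z|g^{-d}\ge10\delta/(1+10\delta)\ge9\delta$. As $\int|z|g^{-d}\dd\sigma=\delta T$, Markov's inequality gives $\sigma(|g-1|\ge\eta)\le1/8$.

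Let $X:=(1+\eta-g)/(2\eta)$ and $D(k):=\sigma(X\ge k)^{1/(d-1)}$. We have just shown that $\sigma(X\ge1)\le1/8$ and $\sigma(X\ge0)\ge7/8$. Since $(1-1/d)^{d-1}\ge1/e>1/7$, it follows that $D(1)\le(1-1/d)D(0)$. By Lemma \ref{lem:basic}(b), $D$ is concave on $(-\infty,\max_FX]$, and it vanishes beyond this interval. Therefore
\[
\sigma(X\ge k)\le(1-k/d)_+^{d-1}\le e^{-k/2}\qquad\text{for all real }k\ge1.
\]
In particular $X\le d$ almost everywhere, and $\int e^{3X_+/8}\dd\sigma\le c$.

Almost everywhere on $\{g<1\}$ we have $1-g\le2\eta X\le1/5$. On this set, then,
\[
z_-\le q(1-g)\le20\delta X,\qquad g^{-d}\le e^{d(1-g)/g}\le e^{25\delta X}\le e^{X/4}.
\]
Since $X_+^p\le\min\{d,8p\}^p\,e^{X_+/8}$, we conclude that
\[
\|z_-\|_p^p\le2\,(20\delta)^p\int X_+^p\,e^{X_+/4}\dd\sigma\le\big(c\min\{d,p\}\,\delta\big)^p.\qedhere
\]
\end{proof}

To combine the two lemmas we use the constant test functions, which give $\int g^{-\alpha}(f-z)\dd\tau=0$. On $\{g\ge1\}$ we have $g^{-\alpha}(f-z)\ge-z_+-|f|$. We claim that $g^{-\alpha}(f-z)\ge z_--2|f|$ on $\{g<1\}$. If $f\ge z$, the left side is at least $f-z$, and the claim is clear. If $f<z$, then $z_-\le|f|$ and
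\[
g^{-\alpha}(z-f)\le g^{-q}(z-f)=1-(1+f)g^{-q}\le|f|,
\]
which again gives the claim. Hence $\|z_-\|_1\le\|z_+\|_1+2\|f\|_1$, and so $\|z\|_1\le2\|z_+\|_p+2\|f\|_p$. Lemmas \ref{lem:plus} and \ref{lem:minus} now yield
\[
\|z\|_p\le c\min\{d,p\}\min\{d,p'\}\,\|f\|_p\le2c\,\Lambda(d,p)\,\|f\|_p,
\]
because $\min\{p,p'\}\le2$. Raise this to the power $p$, multiply by $\tau(F)$, and integrate over the faces. The result is \eqref{eq:Lp}.\qed

\subsection{Proof of Theorem \ref{thm:vol}}\label{sec:pfvol}

Suppose first that $\mu_P$ is absolutely continuous. On the face $F$, put
\[
U:=\int_{\{g>1\}}(1-g^{-q})\dd\sigma,\qquad M_\pm:=\int_{\{g>1\}}g^{-\alpha}f_\pm\dd\tau.
\]
For $b\ge1$ we have $r_{bC}\le r_C\,\one\{g>b\}$. Lemma \ref{lem:test}(a) therefore gives $\sigma(g>b)\le d\int_{\{g>b\}}r_C\dd\sigma$. The function $r_C$ is a bounded increasing limit on $F$ of finite maxima of affine functions, so it is admissible in \eqref{eq:face}. Hence
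\begin{equation}\label{eq:U}
U=\int_1^\infty qb^{-q-1}\sigma(g>b)\dd b\le d\int r_C\,(1-g^{-q})\dd\sigma\le dM_+.
\end{equation}
In particular, $\int(1-g^{-d})_+\dd\sigma\le d\int f_+\dd\tau$.

Next, $\int(w-1)\dd\sigma=0$, so
\[
\int_{\{g\le1\}}(w-1)\dd\sigma=U-M_++M_-\le(d-1)M_++M_-.
\]
On $\{g\le1\}$ we have $w\ge(1+f)g^{-d}$, and thus $w-1\ge(g^{-d}-1)-f_-g^{-d}$. It follows that
\[
\int(g^{-d}-1)_+\dd\sigma\le(d-1)\int f_+\dd\tau+\int f_-\dd\tau.
\]

Finally, $(1-w)_+\le(1-g^{-q})_++f_-g^{-d}$ on all of $F$. Together with \eqref{eq:U}, this gives
\[
\int|w-1|\dd\sigma=2\int(1-w)_+\dd\sigma\le2d\int|f|\dd\tau.
\]
Integrate these three estimates over the faces. Their left sides become $\vol(K\setminus C)$, $\vol(C\setminus K)$ and $\Delta(P,K)$, while $\int f_\pm\dd\tau$ becomes $\Delta_\pm(P,C)$.

For a general source, replace the singular part of $\mu_P$ by measures with positive densities that converge weakly to it. This gives sources $P_j$ with $\limsup_j\Delta_\pm(P_j,C)\le\Delta_\pm(P,C)$. By Proposition \ref{prop:LYZ}, $K_{P_j}\to K_P$, so the radial functions converge uniformly and the two volume bounds pass to the limit. Total variation is lower semicontinuous under weak convergence, so $\Delta(P,K_P)\le\liminf_j\Delta(P_j,K_{P_j})$. This gives the third bound.\qed

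\subsection{Proof of the Inclusions in Theorem \ref{thm:radial}}\label{sec:pfrad}

For $\kappa\in[1/\lambda,1]$ define
\[
\Psi_\kappa(b):=(b-\kappa)\big(W_\kappa(b)-1\big),\qquad0<b\le1.
\]
This function is continuous and piecewise smooth, and $\Psi_\kappa(1)=0$. It has positive derivative on $(0,1/\lambda)$, where $-\Psi_\kappa$ is a product of two positive decreasing functions. It is positive on $(1/\lambda,1)\setminus\{\kappa\}$.

\begin{lemma}\label{lem:gamma}
The system \eqref{eq:system} has a solution with $0<\gamma<1/\lambda<\kappa<1$. If $\alpha=1$, then $\gamma$ satisfies \eqref{eq:closed} and $\gamma^2/2\le\lambda^{-(d+1)}\le\gamma^2$.
\end{lemma}

\begin{proof}
For $0<a\le1/\lambda\le\kappa\le1$, write $b=a+(1-a)r$ and $V(a,\kappa):=\int\Psi_\kappa(b)\dd\beta$. The continuous function $a\mapsto\min_\kappa V(a,\kappa)$ is positive at $a=1/\lambda$. It tends to $-\infty$ as $a\to0$, because $\int r^{-q}\dd\beta=\infty$. Let $\gamma$ be a zero of this function, and let $\kappa$ minimize $V(\gamma,\cdot)$.

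We have $\partial_\kappa V=-\int(W_\kappa(b)-1)\dd\beta$, which is negative at $\kappa=1/\lambda$. So $\kappa>1/\lambda$. If $\kappa=1$, then $\int(W_1(b)-1)\dd\beta\ge0$, and
\[
-V(\gamma,1)=\int(1/\lambda-b)(W_1(b)-1)\dd\beta+(1-1/\lambda)\int(W_1(b)-1)\dd\beta>0,
\]
a contradiction. Thus $\kappa$ is interior and $V=\partial_\kappa V=0$, which is equivalent to \eqref{eq:system}.

Let $\alpha=1$, put $\varepsilon:=1-\lambda^{-(d+1)}$, and substitute $y=r/b$. Then
\[
b^{-d-1}r^{d-1}\dd r=\gamma^{-1}y^{d-1}\dd y,\qquad b^{-d-1}r^{d-2}(1-r)\dd r=\gamma^{-2}y^{d-2}(1-y)\dd y.
\]
Let $y_0$ be the value of $y$ at $b=\kappa$. The equations \eqref{eq:system}, written for the weights $r$ and $1-r$, become
\[
1-\gamma=\varepsilon y_0^d,\qquad1-\gamma^2=\varepsilon\big(d\,y_0^{d-1}-(d-1)y_0^d\big).
\]
Dividing gives $y_0=d/(d+\gamma)$, and \eqref{eq:closed} follows. By differentiating its left side, we can rewrite \eqref{eq:closed} as
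\[
\lambda^{-(d+1)}=\gamma^2\Big(1+\frac1d\Big)\int_0^1t\Big(1+\frac{\gamma t}d\Big)^{d-1}\dd t.
\]
The factor multiplying $\gamma^2$ increases with $\gamma$, exceeds $1/2$, and equals $1$ at $\gamma=1$. This proves the two bounds and the uniqueness of the root.
\end{proof}

Let $(\gamma,\kappa)$ be any such solution of \eqref{eq:system}, and write $\Psi=\Psi_\kappa$. Under the hypothesis of Theorem \ref{thm:radial} we have $\Delta_+(P,C)=0$. Theorem \ref{thm:vol} then gives $K\subseteq C$, that is, $g\le1$ on $\partial K$.

The hypothesis also gives $(\lambda g)^{-q}\le w\le g^{-q}$ almost everywhere, so $(g-\kappa)(w-1)\le\Psi(g)$. Put $G(b):=\sigma(g\le b)$. On almost every face, \eqref{eq:order} with $\phi=g-\kappa$ yields
\begin{equation}\label{eq:parts}
0\le\int\Psi(g)\dd\sigma=-\int_0^1\Psi'(b)\,G(b)\dd b.
\end{equation}

Suppose that $\sigma(g<\gamma)>0$. Then $\int_0^\gamma\Psi'G\dd b>0$. We will show that $\int_\gamma^1\Psi'G\dd b\ge0$, contradicting \eqref{eq:parts}. By Lemma \ref{lem:basic}(b), the function $G(b)/(b-\gamma)^{d-1}$ is nonincreasing on $(\gamma,1]$. It is therefore a nonnegative mixture of indicators of intervals $(\gamma,t]$, almost everywhere. So it suffices to check that
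\[
Y(t):=\int_\gamma^t\Psi'(b)(b-\gamma)^{d-1}\dd b\ge0\qquad\text{for }\gamma\le t\le1.
\]
For $t\le1/\lambda$ the integrand is nonnegative. For $t>1/\lambda$, integrate by parts and use $\Psi\ge0$ on $[1/\lambda,1]$:
\[
Y(t)=\Psi(t)(t-\gamma)^{d-1}-(d-1)\int_\gamma^t\Psi(b)(b-\gamma)^{d-2}\dd b\ge-(d-1)\int_\gamma^1\Psi(b)(b-\gamma)^{d-2}\dd b.
\]
The last integral vanishes by \eqref{eq:system}.

Hence $g\ge\gamma$ holds $\sigma_K$-almost everywhere, and by continuity on all of $\partial K$. This means that $\gamma C\subseteq K$.\qed

\section{Sharpness of the Bounds}\label{sec:sharp}

All of our extremal sources have the $\ell_1$-ball as their optimal convex body. Section \ref{sec:l1} describes the family, and Sections \ref{sec:sharprad} and \ref{sec:sharpLp} choose members of it.

\subsection{Sources with a Prescribed Optimal Body}\label{sec:l1}

Let $K$ be the $\ell_1$-ball. Write $x=(x_1,\bar x)$, and let $r:=\|\bar x\|_{\ell_1}=1-|x_1|$ on $\partial K$. Under the normalized cone measure, $r$ has law $\beta$ and is independent of the sign of $x_1$ and of $\bar x/r$. Every affine function of $r$ that is positive on $[0,1]$ is the restriction to $\partial K$ of a norm $a|x_1|+b\|\bar x\|_{\ell_1}$.

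The next lemma combines the sufficiency of the first-order condition \cite{MLS} with the cut criterion for convex order \cite{KN}.

\begin{lemma}\label{lem:l1}
Let $W$ be a Borel function on $[0,1]$, bounded above and away from zero. Suppose that $W-1$ is orthogonal to $1$ and $r$ in $L^2(\beta)$, is nonpositive on an interval $(r_1,r_2)$ with $r_1<r_2$, and is nonnegative outside $[r_1,r_2]$. If $\rho_P^q=W(r)\rho_K^q$, then $K_P=K$.
\end{lemma}

\begin{proof}
Let $M\in\Ccal^d$. The functions $t^\alpha$ and $t^{-d}$ lie above their tangents at $t=1$, so \eqref{eq:PhiK} gives
\[
\Phi_P(M)-\Phi_P(K)\ge d\int\big(\|x\|_M-1\big)\big(W(r)-1\big)\dd\sigma_K.
\]
Condition on the sign of $x_1$ and on $\bar x/r$. Then $\|x\|_M-1$ is a convex function of $r$. Subtracting its secant through $r_1$ and $r_2$ leaves the integral unchanged and makes the integrand nonnegative.
\end{proof}

\subsection{The Constant in Theorem \ref{thm:radial}}\label{sec:sharprad}

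Let $\|x\|_C:=\gamma|x_1|+\|\bar x\|_{\ell_1}$, so that $g=\gamma+(1-\gamma)r$ on $\partial K$. Let $W:=W_\kappa(g)$. Then $W<1$ exactly when $1/\lambda<g<\kappa$. By \eqref{eq:system} and Lemma \ref{lem:l1}, the corresponding source has $K_P=K$. The ratio $\rho_P/\rho_C=W^{1/q}g$ takes only the values $1/\lambda$ and $1$, and $tC\subseteq K$ forces $t\le\gamma$. So $\gamma$ cannot be increased.

To obtain continuous examples, approximate $\rho_P/\rho_C$ in measure by continuous functions with values in $[1/\lambda,1]$ that equal $1$ in the directions of the vertices of $C$. The resulting sources $P_j$ satisfy $\conv(L_{P_j})=C$, and $K_{P_j}\to K$ by Proposition \ref{prop:LYZ}. This completes the proof of Theorem \ref{thm:radial}.\qed

\subsection{The Constant in Theorem \ref{thm:Lp}}\label{sec:sharpLp}

Let $z_0$ be an affine function of $r$ and let $f_0$ be a bounded function of $r$. Suppose that $f_0-z_0$ has the orthogonality and sign properties required of $W-1$ in Lemma \ref{lem:l1}. For small $\varepsilon>0$, take $W=1+\varepsilon(f_0-z_0)$, and choose $C$ so that $g=1+\varepsilon z_0/q$ on $\partial K$. Then $K_P=K$, and uniformly on $\partial K$,
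\[
z=\varepsilon z_0+O(\varepsilon^2),\qquad f=Wg^q-1=\varepsilon f_0+O(\varepsilon^2).
\]
Letting $\varepsilon\to0$ shows that any valid constant in \eqref{eq:Lp} is at least $\|z_0\|_p/\|f_0\|_p$, where norms and expectations now refer to $\beta$.

Write $s:=1-r$, $\Lambda:=\Lambda(d,p)$ and $s_0:=\Lambda/(2d)\le1/2$. Then
\[
\Prob(s>s_0)=(1-s_0)^{d-1}\ge4^{-ds_0}=2^{-\Lambda}.
\]

\paragraph{The case $p\ge2$.} Let $r_0:=d/(d+1)$ and $A:=d\,r_0^{d-1}\ge d/e$. Take $z_0=-As$ and $f_0=-\one\{r<r_0\}$. Since $\E s=1/d$ and $\E[rs]=(d-1)/(d(d+1))$, the difference $f_0-z_0$ is orthogonal to $1$ and $r$. It is negative exactly when $1/(d+1)<s<1/A$. We have $\|f_0\|_p\le1$ and, because $\Lambda\le p$,
\[
\|z_0\|_p\ge As_0\,2^{-\Lambda/p}\ge\frac{\Lambda}{4e}.
\]

\paragraph{The case $p<2$.} Take $z_0=s-s_1$, where $s_1$ is chosen so that
\[
\frac{\E[sz_0;\,s\le s_0]}{\E[z_0;\,s\le s_0]}=\frac{\E[sz_0;\,s>s_0]}{\E[z_0;\,s>s_0]}.
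\]
Such a choice exists. As $s_1$ increases from $0$ to $\E[s\mid s\le s_0]$, the left side starts below $s_0$ and tends to $+\infty$, while the right side stays in $[s_0,1]$.

Let $M:=\E[z_0;s\le s_0]/\E[z_0;s>s_0]>0$ and $f_0:=(1+M)z_0\,\one\{s>s_0\}$. Then $f_0-z_0$ is orthogonal to $1$ and $s$, and it is negative exactly when $s_1<s\le s_0$.

The density of $s$ is at most $d$, so $\|z_0\|_p\ge\|z_0\|_1\ge1/(4d)$. On the other hand,
\[
s_0\|f_0\|_1\le\E[sf_0]=\E[sz_0]\le\E s^2\le2/d^2.
\]
Applying \eqref{eq:moment} conditionally on $s>s_0$ gives $\|f_0\|_2^2\le2^{1+\Lambda}\|f_0\|_1^2$. Since $p'\ge\max\{2,\Lambda\}$, H\"older's inequality yields
\[
\|f_0\|_p\le\|f_0\|_1^{1-2/p'}\|f_0\|_2^{2/p'}\le2^{(1+\Lambda)/p'}\|f_0\|_1\le3\|f_0\|_1\le\frac{12}{d\Lambda}.
\]

In both cases $\|z_0\|_p/\|f_0\|_p\ge\Lambda/48$. This completes the proof of Theorem \ref{thm:Lp}.\qed

\section{Conclusion and Discussion}

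The statistic $\rho_P$ of \cite{LOSC} continues to locate the optimal convex regularizer when $L_P$ is not convex. The error is at most proportional to the distance from $L_P$ to convexity, and the dimension matters only as $p$ approaches $1$ or $\infty$. Three questions remain open here.

\paragraph{Exact integral constants.} Theorem \ref{thm:radial} is exact, but Theorem \ref{thm:Lp} is sharp only up to an absolute factor. We do not claim that the constants in Theorem \ref{thm:vol} are the best possible.

\paragraph{Sources far from convexity.} Our bounds are informative when some convex body fits the source reasonably well. For a purely atomic source, $\Delta_-(P,C)=\vol(C)$ for every $C$, so they say little about $K_P$. Comparing the optimal bodies of two such sources calls for a different notion of distance.

\paragraph{Structured families.} Proposition \ref{prop:local} perturbs the faces of $K_P$ independently of each other. This is not possible within polytopes with few vertices, or within semidefinite-representable bodies of bounded size. It would be useful to know which of these families satisfy an analogue of Theorem \ref{thm:Lp}.

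\end{document}
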